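\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\F{\mathbb{F}}
\def\A{\mathcal{A}}
\def\G{\mathcal{G}}
\def\T{\mathsf{T}}
\def\eps{\epsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Corr}{Corr}

\begin{document}
\title{Stochastic Primal-Dual Optimization without Nonnegative Multipliers: A Tight Trade-off between\\ Exact Dual Updates and Stochastic Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yan, Xu, Lin, Zhang and Yang minimize $P=\phi\circ\ell+g$ with $\widetilde O(\eps^{-2(1-v\theta)})$ stochastic primal-dual steps and logarithmically many exact dual updates. Here $\theta$ is the error bound exponent of $P$ and $v$ is the H\"older exponent of $\nabla\phi$. They require growth of $P$ alone, but they also require nonnegative multipliers. We determine the oracle complexity when this sign condition is replaced by convexity of $P$. With $K$ exact dual updates, $\widetilde\Theta((K+1)^{1-1/v}\eps^{-2(1-\theta)/v})$ stochastic gradients are necessary and sufficient until $K$ reaches a threshold of order $\eps^{-2(1-\theta(1+v))/(1+3v)}$. At the threshold the complexity falls abruptly to $\widetilde\Theta(\eps^{-2(1-\theta)})$. The bounds match up to logarithms in the problem constants as well. Thus, with polylogarithmically many exact updates, the rate of Yan et al.\ can be attained without the sign condition if and only if $v=1$ or $\theta\ge1/(1+v)$. For $v=1$ their bound, which is loose by a condition number on strongly-convex-strongly-concave problems, is optimal on the larger class below the threshold. The lower bound holds for all randomized algorithms, with a known outer function and convex hinge losses. It hides a chain of descent directions by secret sharing.
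\end{abstract}

\section{Introduction}
We study the composite problem
\begin{equation}\label{eq:main}
\min_{x\in X}\Big\{P(x):=\phi(\ell(x))+g(x)=\max_{y\in Y}f(x,y)\Big\},\qquad f(x,y)=y^\top\ell(x)-\phi^*(y)+g(x),
\end{equation}
where $X\subseteq\R^d$, $Y=\mathrm{dom}(\phi^*)\subseteq\R^n$, and $\phi$, $g$ and the components of $\ell=(\ell_1,\dots,\ell_n)$ are convex. \citet{yan19} solve it by combining many stochastic subgradient steps on $f$ with a logarithmic number of \emph{exact dual updates}
\[
\A(x)=\arg\max_{y\in Y}f(x,y)=\nabla\phi(\ell(x)).
\]
If $\dist(x,X^*)\le c(P(x)-P^*)^\theta$ and $\nabla\phi$ is $(L,v)$-H\"older continuous, they reach accuracy $\eps$ in $\widetilde O(\eps^{-2(1-v\theta)})$ steps. The rate is free of the dimensions, and $\ell$ need not be linear or smooth.

A distinctive feature of that result is that the growth condition concerns $P$ and not the sections $f(\cdot,y)$. One requirement on the sections remains: unless $\ell$ is affine, $Y\subseteq\R^n_+$. We call this the \emph{sign condition}. It says that $\phi$ is nondecreasing, which excludes, for example, a penalty on the variance of the losses. Its stated purpose is to make the problem convex. However, $P$ can be convex without it, and a stochastic gradient of $f(\cdot,\A(x))$ at $x$ is a stochastic gradient of $P$ whatever the signs in $\A(x)$. One may therefore hope that a few exact dual updates make the condition unnecessary. How many are needed, and what can be done with fewer?

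{\bf Our contribution} is an answer to both questions that is tight up to logarithmic factors. Let $M$ and $B$ bound the primal and dual stochastic gradients, let $\ell$ be $G$-Lipschitz, and put
\begin{equation}\label{eq:quantities}
\begin{gathered}
R=c\eps^\theta,\qquad T_x=\frac{M^2R^2}{\eps^2},\qquad T_y=\frac{L^2G^2B^{2v}R^2}{\eps^2},\\
\kappa=\frac{L(GR)^{1+v}}{\eps},\qquad K_*=\min\big\{\kappa^{2/(1+3v)},\,T_x\big\}.
\end{gathered}
\end{equation}
Let $\T(\eps,K)$ be the number of stochastic gradients needed when $K$ exact updates are allowed and $P$ is convex. For $\theta\le1/(1+v)$ and small $\eps$ we prove
\begin{equation}\label{eq:summary}
\T(\eps,K)=
\begin{cases}
\widetilde\Theta\big(T_x+(K+1)^{1-1/v}\,T_y^{1/v}\big)&\text{if }K+1\le c_0K_*,\\[2pt]
\widetilde\Theta(T_x)&\text{if }K\ge C_0\lceil K_*\rceil\lceil\log_2(\eps_0/\eps)\rceil^3,
\end{cases}
\end{equation}
where $\eps_0$ bounds the initial gap and $c_0,C_0$ are absolute constants. For $\theta>1/(1+v)$, polylogarithmically many exact updates already give $\widetilde O(T_x)$.

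Take $v=\theta=1/2$ as an illustration. With the sign condition, \citet{yan19} need $\widetilde O(\eps^{-3/2})$ steps. Without it, a logarithmic number of exact updates leaves the complexity at $\widetilde\Theta(\eps^{-2})$, so the fast rate is lost entirely. With $\eps^{-\alpha}$ exact updates the complexity is $\widetilde\Theta(\eps^{-(2-\alpha)})$ for $\alpha<1/5$ and $\widetilde\Theta(\eps^{-1})$ for $\alpha>1/5$. The exponent jumps from $9/5$ to $1$.

The main work is the lower bound. The hard objective must be exactly convex, so each of its subgradients points towards the solution. Yet many unbiased gradients of $f$ must reveal nothing about that direction, and an exact dual update must reveal only a small part of it. We encode each part of the direction in a random polynomial. A stochastic gradient discloses one value of one polynomial, while the maximization over $y$ acts as a decoder.

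\section{Related Work}
For convex-concave problems, \citet{nem09} proved the rate $O(1/\sqrt T)$. \citet{yan20} later obtained $O(1/T)$ for strongly-convex-strongly-concave $f$ with no exact updates, and \citet{nguyen26} treat H\"older smooth terms with bilinear coupling. These analyses, like that of \citet{yan19}, use convexity of every section $f(\cdot,y)$. Oracles mixing a few exact gradients with many stochastic ones were studied for smooth minimization by \citet{mahdavi13}.

The same distinction appears in stochastic compositional optimization. \citet{wang17} assume only that the composition is convex. For a smooth outer and a nonsmooth inner function they obtain the complexity $O(\eps^{-4})$. \citet{zhanglan} obtain $O(\eps^{-2})$, and $O(\eps^{-1})$ under strong convexity, by assuming convex layers and a monotone outer function, which is the sign condition. They also prove a lower bound of order $\eps^{-2}$ for strongly convex problems with a nonsmooth outer function. Recent stochastic lower bounds for nonconvex-strongly-concave problems \citep{zhang26,zhou26} concern stationary points of a nonconvex $P$. The bound of \citet{zhou26} holds with a noiseless primal oracle, as ours does for $K=0$. We know of no earlier lower bound that separates convexity of $P$ from the sign condition in the presence of exact dual updates.

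Our lower bound builds on several known devices. Its skeleton is the maximum of shifted coordinates of \citet{nemyud}, smoothed in the spirit of \citet{guzman15}. The exponent $2/(1+3v)$ in $K_*$ is the classical one for H\"older smooth convex minimization. Making each link of a chain cost many oracle calls is an idea used by \citet{arjevani23} and \citet{carmon21}. The secret sharing scheme is that of \citet{shamir79}, and we write its shares with the standard concatenation of Reed--Solomon and Hadamard codes. What is new is the use of the dual maximization as a decoder that leaves $P$ exactly convex.

Our first upper bound uses randomized multilevel Monte Carlo \citep{blanchet15}. \citet{asi21} applied it to the iterates of stochastic gradient descent, and \citet{levy20} and \citet{hu21} applied it to biased gradients. For $K=0$ our estimator is a direct adaptation of these works. We add a top level that calls $\A$. Our second upper bound adapts gradient sliding \citep{lan16}. Sliding normally needs a convex model of the objective between exact calls. The model $f(\cdot,y)$ is not convex here, so we use sliding only to keep the query points in clusters, and remove the bias separately. The restarts follow \citet{yan19}.

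\section{Preliminaries}
Norms are Euclidean, $\Pi$ denotes projection, and $(t)_+=\max\{t,0\}$. We write $X^*$ and $P^*$ for the solution set and the optimal value of \eqref{eq:main}. Fix $\theta,v\in(0,1]$ and positive constants $c,L,G,M,B,\eps_0$. Put $p=1+1/v$ and $\lambda=L^{-1/v}$.

\begin{ass}\label{ass}
The sets $X,Y$ are closed and convex, the functions $\ell_i,g,\phi^*$ are closed and convex, and the following hold.
\begin{enumerate}
\item[(1)] $P$ is convex on $X$, $X^*\neq\emptyset$, and $P(x_0)-P^*\le\eps_0$ for a given $x_0\in X$.
\item[(2)] $\dist(x,X^*)\le c(P(x)-P^*)^\theta$ for all $x\in X$.
\item[(3)] $\phi^*(y')\ge\phi^*(y)+s^\top(y'-y)+\frac\lambda2\|y'-y\|^p$ for all $y,y'\in Y$ and $s\in\partial\phi^*(y)$.
\item[(4)] $\ell$ is $G$-Lipschitz. There are measurable selections $g'(x)\in\partial g(x)$ and $J(x)$, where the $i$-th row of $J(x)$ lies in $\partial\ell_i(x)$ and $\|J(x)\|\le G$, such that $P'(x):=J(x)^\top\A(x)+g'(x)$ is a subgradient of $P$ on $X$.
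\item[(5)] A \emph{stochastic call} at $(x,y)\in X\times Y$ draws a fresh $\xi$ and returns $\nabla_xf(x,y;\xi)$ and $\nabla_yf(x,y;\xi)$, of norms at most $M$ and $B$. The first has mean $J(x)^\top y+g'(x)$, and the mean of the second lies in $\ell(x)-\partial\phi^*(y)$.
\end{enumerate}
\end{ass}

\noindent{\bf Remark.} These are the assumptions of \citet{yan19}, with convexity of $P$ in place of the sign condition. Two details differ. We impose the error bound on all of $X$, which strengthens the lower bound and restricts the upper bounds. We also state the chain rule in (4) explicitly. It holds automatically under the sign condition, and wherever $\ell$ and $g$ are differentiable.

Since $\ell(x)\in\partial\phi^*(\A(x))$, condition (3) gives
\begin{equation}\label{eq:holder}
\|\A(x)-\A(x')\|\le L\|\ell(x)-\ell(x')\|^v\le LG^v\|x-x'\|^v .
\end{equation}
We write $T_x(\Delta)$, $\kappa(\Delta)$ and $K_*(\Delta)$ for the quantities \eqref{eq:quantities} with $\eps$ replaced by $\Delta$. The function $P$ is $M$-Lipschitz, so by (2) every positive gap $\Delta=P(x)-P^*$ satisfies $T_x(\Delta)\ge1$. We therefore assume $T_x(\eps_0)\ge1$. Throughout, $0<\eps\le\eps_0/6$ and $S=\lceil\log_2(\eps_0/\eps)\rceil$.

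An algorithm knows $X,Y,x_0$ and the constants. It may randomize and choose its queries adaptively. For an integer $K\ge0$, let $\T(\eps,K)$ be the least $T$ with the following property: some algorithm that makes at most $T$ stochastic calls and $K$ evaluations of $\A$ returns $x\in X$ with $P(x)-P^*\le\eps$, with probability at least $2/3$, on every instance satisfying Assumption~\ref{ass} in every dimension. The notation $\widetilde O$ hides a polynomial in $S$ and $\log(2+T_y)$ that depends only on $v$.

\section{Main Results}
We first prove the lower bound. We then give one algorithm with two gradient estimators. The first estimator matches the lower bound below the threshold $K_*$, and the second shows that the threshold is in the right place.

\subsection{The Lower Bound}\label{sec:lower}

\begin{thm}\label{thm:lower}
Let $c_0=10^{-9}$.
\begin{enumerate}
\item[(a)] If $GR\le B$ and $K+1\le c_0K_*$, then
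\[
\T(\eps,K)\ge(K+1)\Big(\frac{c_0T_y}{K+1}\Big)^{1/v}.
\]
This holds even if $\phi$ is known in advance, $g$ and $P$ are $(2\eps/R^2)$-strongly convex, and each exact update also returns $\ell(x)$ and $J(x)$.
\item[(b)] If $T_x\ge400$, then $\T(\eps,K)\ge T_x/400$ for every $K$.
\end{enumerate}
\end{thm}

\noindent{\bf Remark.} Part (b) is the usual statistical bound, included for completeness. The condition $GR\le B$ holds for all small $\eps$. Since $\phi$ is known, proximal steps on $\phi^*$ do not help. We have not tried to optimize $c_0$.

We now describe the instances for part (a).

\paragraph{Parameters.} Let
\[
H=2K+1,\quad \beta=\frac{R}{4\sqrt H},\quad a=\frac{3\eps}{\beta},\quad w=\frac9G\Big(\frac{64a}{LG}\Big)^{1/v},\quad m=\Big\lfloor\frac{B^2}{4G^2w^2}\Big\rfloor,
\]
and let $N$ be the least power of two with $N\ge HmR^2/w^2$. The hypothesis gives $H\le K_*/768^2$. It follows that
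\begin{equation}\label{eq:params}
8a\le M,\qquad 3wH\le\beta,\qquad m\ge\Big(\frac{c_0T_y}{K+1}\Big)^{1/v}.
\end{equation}
Indeed, the first inequality is equivalent to $H\le T_x/96^2$. The second is equivalent to $H^{(1+3v)/2}\le\kappa/(768\cdot108^v)$, and also to $w\le R/(12H^{3/2})$. Hence $B/(2Gw)\ge6$, and
\[
m\ge\frac{B^2}{8G^2w^2}=\frac1{648}\Big(\frac{T_y}{768^2H}\Big)^{1/v}.
\]
This gives the third inequality, because $H\le2(K+1)$ and $2\cdot648\cdot768^2<10^9$. Note also that $H\le m$ and $2m<N\le16Hm^2$, so all dimensions below are polynomial in $m$.

\paragraph{The code.} Let $\F$ be the field with $N$ elements, and fix distinct nonzero $\zeta_1,\dots,\zeta_{2m}\in\F$. Let $\mathcal Q$ be the set of polynomials over $\F$ of degree less than $m$. Choose distinct nonconstant rows $W_j\in\{\pm1\}^{2N}$, $j\in\F$, of the Sylvester--Hadamard matrix of order $2N$. They are orthogonal to each other and to the all-ones vector. Define unit vectors in $\R^{4mN}$ by
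\[
o=\frac{\mathbf 1}{\sqrt{4mN}},\qquad C(q)=\frac{(W_{q(\zeta_1)},\dots,W_{q(\zeta_{2m})})}{\sqrt{4mN}}\quad(q\in\mathcal Q).
\]
Then $o\pm C(q)\ge0$ entrywise and $o^\top C(q)=0$. The product $C(q)^\top C(q')$ is the fraction of the points $\zeta_i$ at which $q$ and $q'$ agree, so
\begin{equation}\label{eq:distance}
0\le C(q)^\top C(q')<1/2\qquad(q\ne q').
\end{equation}
Let $\widehat C_i(q)$ be obtained from $C(q)$ by multiplying block $i$ by $2m$ and setting the other blocks to zero. It depends on $q$ only through the \emph{share} $q(\zeta_i)$, and
\begin{equation}\label{eq:share}
\frac1{2m}\sum_{i=1}^{2m}\widehat C_i(q)=C(q),\qquad\|\widehat C_i(q)-C(q)\|^2=2m-1,\qquad C(q')^\top\widehat C_i(q)\in\{0,1\}.
\end{equation}

\paragraph{The known data.} The primal variable has coordinates $x_{k,j}$, with \emph{level} $k\in\{1,\dots,H\}$ and $j\in\F$. Let $X=\{x\ge0:\|x\|\le R/2\}$ and $x_0=0$. Let $Y$ be the convex hull of the points
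\[
y_{k,q}=\frac{9a}{G}\big(e_{k,q(0)},\ -e_k,\ e_k\otimes C(q)\big)\in\R^{HN}\times\R^H\times\R^{4mNH},\qquad 1\le k\le H,\ q\in\mathcal Q,
\]
where $e$ denotes a standard basis vector. Let $\phi^*$ equal $\omega(y)=2^{p-3}\lambda\|y\|^p$ on $Y$ and $+\infty$ elsewhere. All the points $y_{k,q}$ have the same norm, which is at most $16a/G$. Using $p\le2^{p-1}$, we obtain
\begin{equation}\label{eq:omega}
\mathrm{diam}(Y)\le\frac{32a}{G},\qquad\|\nabla\omega(y)\|\le\frac14\Big(\frac{64a}{LG}\Big)^{1/v}=\frac{Gw}{36}\quad(y\in Y).
\end{equation}

\paragraph{The hidden data.} An instance is specified by $q_1,\dots,q_H\in\mathcal Q$. The \emph{secret} of level $k$ is the index $q_k(0)$. Write $t_k=x_{k,q_k(0)}$ for the corresponding coordinate, and put $t_0=2w$. Let $\ell=\frac G9(\ell^1,\ell^2,\ell^3)$, where
\begin{align*}
\ell^1_{k,j}(x)&=-\min\{x_{k,j},w\},\qquad\qquad \ell^2_k(x)=(t_k-w)_++3wk,\\
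\ell^3_k(x)&=4(t_{k-1}-w)_+\,\big(o+C(q_k)\big)+4(t_{k-1}-2w)_+\,\big(o-C(q_k)\big)\in\R^{4mN}.
\end{align*}
Each component of $\ell$ is a constant or a convex hinge function of one coordinate. Let $J(x)$ be the matrix of right derivatives. Let $x^*\in X$ have $t_k=2\beta$ for $1\le k<H$, $t_H=\beta$, and all other coordinates zero. Finally, let
\[
g(x)=\Big(a(t_H-\beta)+\frac{2\eps}{R}\|x-x^*\|\Big)_++\frac{\eps}{R^2}\|x\|^2,
\]
and let $g'(x)$ be its subgradient of least norm as a function on $\R^{HN}$. Since $a(\beta-w)\ge2\eps$, the first term of $g$ vanishes near every $x\in X$ with $t_H<w$.

\paragraph{The oracle.} Let $k(x)=1+\max\{k\ge0:t_k\ge w\}$. A stochastic call draws $i$ uniformly from $\{1,\dots,2m\}$. It forms $\widehat\ell$ and $\widehat J$ from $\ell(x)$ and $J(x)$ by replacing $C(q_k)$ with $\widehat C_i(q_k)$ in the single block $\ell^3_k$ with $k=k(x)$. Nothing is replaced if $k(x)=H+1$. The call returns
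\[
\nabla_xf(x,y;i)=\widehat J^\top y+g'(x),\qquad\nabla_yf(x,y;i)=\widehat\ell-\nabla\omega(y).
\]

The next lemma is the heart of the construction. The maximization over $y$ finds $q_k$ among all polynomials and selects the matching component of $\ell^1$. The kink of that component then cancels the kink of $\ell^2_k$, which carries the negative multiplier. Define the affine functions $r_k(x)=4w-3wk-t_k$, and call level $k$ \emph{open} at $x$ if $t_{k-1}\ge2w$.

\begin{lem}\label{lem:decode}
For every $x\in X$,
\begin{equation}\label{eq:Psi}
\phi(\ell(x))=\Psi(x):=\max_{\pi\ge0,\ \sum_k\pi_k=1}\Big\{a\sum_{k=1}^H\pi_kr_k(x)-\omega\Big(\sum_{k=1}^H\pi_ky_{k,q_k}\Big)\Big\}.
\end{equation}
In particular, $\phi\circ\ell$ is convex on $X$. Every maximizer $\pi$ is supported on open levels with $r_k(x)>\max_{k'}r_{k'}(x)-w$, and satisfies $\A(x)=\sum_k\pi_ky_{k,q_k}$.
\end{lem}

\begin{proof}
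Put $\nu_k=(t_{k-1}-w)_+-(t_{k-1}-2w)_+\in[0,w]$. Then $y_{k,q}^\top\ell(x)=a\,r_{k,q}$, where
\begin{equation}\label{eq:score}
r_{k,q}=-\min\{x_{k,q(0)},w\}-(t_k-w)_+-3wk+4\nu_k\,C(q)^\top C(q_k).
\end{equation}
There are three cases.
\begin{itemize}
\item If $q=q_k$ and level $k$ is open, then $\nu_k=w$ and $r_{k,q}=r_k$.
\item If $q\ne q_k$, then $x\ge0$ and \eqref{eq:distance} give $r_{k,q}\le-(t_k-w)-3wk+2w=r_k-w$.
\item If $q=q_k$ and level $k$ is not open, then $k\ge2$ and $r_{k,q}\le r_k\le4w-3wk<r_{k-1}-w$.
\end{itemize}
By the last case, $\bar r=\max_kr_k$ is attained at an open level $\bar k$, and every level that is not open has $r_k\le\bar r-w$.

Write $\phi(\ell(x))$ as a maximum over probability weights on the points $y_{k,q}$. Suppose that weight $\delta>0$ lies on a point with $r_{k,q}\le\bar r-w$, and move it to $y_{\bar k,q_{\bar k}}$. The linear term grows by at least $\delta aw$. By \eqref{eq:omega}, $\omega$ grows by at most $\frac89\delta aw$. So optimal weights vanish on all such points, and are supported on the points $y_{k,q_k}$ with $k$ open. The same exchange shows that a maximizer in \eqref{eq:Psi} vanishes whenever $r_k\le\bar r-w$, so it too is supported on open levels. On such weights the two objectives coincide, by the first case. Finally, $\Psi$ is a maximum of affine functions.
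\end{proof}

The remaining properties are checked in Appendix~\ref{app:valid}.

\begin{lem}\label{lem:valid}
For all $q_1,\dots,q_H\in\mathcal Q$, the instance satisfies Assumption~\ref{ass}, and $g$ and $P$ are $(2\eps/R^2)$-strongly convex. Every $x\in X$ with $t_H<w$ has $P(x)-P^*>\eps$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Draw $q_1,\dots,q_H$ independently and uniformly from $\mathcal Q$. Consider an algorithm with at most $K$ exact updates and $T<(K+1)m$ stochastic calls. We may assume that it respects these budgets and uses points of $X$ whatever answers it receives. We show that it succeeds with probability at most $1/4$. By \eqref{eq:params}, this proves the claim.

Call $x$ \emph{$k$-safe} if $t_{k'}<w$ for all $k'\ge k$. Let $1\le k\le H$ and let $x$ be $k$-safe. Then:
\begin{itemize}
\item $\ell^1$ does not depend on the instance, and $g'(x)=2\eps x/R^2$;
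\item for $k'\ge k$ we have $\ell^2_{k'}=3wk'$, and for $k'>k$ we have $\ell^3_{k'}=0$, in both cases with zero derivatives;
\item the blocks $\ell^2_{k'},\ell^3_{k'}$ with $k'<k$, and the index $k(x)\le k$, are determined by $x$ and $q_1,\dots,q_{k-1}$;
\item $\ell^3_k$ and its derivatives vanish unless $t_{k-1}\ge w$, and in that case $k(x)=k$.
\end{itemize}
Hence $\widehat\ell$, $\widehat J$ and the answer to a stochastic call are fixed functions of the query, the index $i$, the polynomials $q_1,\dots,q_{k-1}$ and the one share $q_k(\zeta_i)$. Likewise $\ell(x)$, $J(x)$ and $\A(x)=\nabla\phi(\ell(x))$ are fixed functions of $x$ and $q_1,\dots,q_k$. Extend these functions to all $x\in X$ by using $g'(x)=2\eps x/R^2$ and treating $t_k,\dots,t_H$ as zero in $\ell^2$, $\ell^3$ and $k(x)$.

Define a \emph{simulated run} as follows. It keeps a counter $k$, initially $1$, and answers every query by the functions just described. It reads $q_k(\zeta_i)$ for a stochastic call and all of $q_k$ for an exact update. After an exact update, or after the $m$-th stochastic call with the current counter, it reads all of $q_k$ and increases $k$ by one. The counter increases at most $K+\lfloor T/m\rfloor\le2K$ times, so it never exceeds $H$.

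Consider a moment at which the simulated algorithm chooses a query or its output $x$, and condition on its random bits and on everything read or drawn so far. At most $m-1$ values of $q_k$ have been read, all at nonzero points, and nothing about later polynomials has been read. The values of a uniform element of $\mathcal Q$ at any $m$ distinct points are independent and uniform. So each of $q_k(0),\dots,q_H(0)$ is conditionally uniform on $\F$. At most $R^2/(4w^2)$ coordinates of $x$ are at least $w$. Therefore $x$ fails to be $k$-safe with probability at most $R^2/(4w^2N)$.

There are at most $T+K+1\le Hm$ such moments. By the choice of $N$, with probability at least $3/4$ every point is safe for the counter at its time. Couple the real and simulated runs by using the same polynomials, indices and random bits. On this event they coincide, by induction on the queries. The output then has $t_H<w$, and it is not $\eps$-optimal by Lemma~\ref{lem:valid}.

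(b) Take $X=[-R/2,R/2]$, $x_0=0$, $\ell=0$, $Y=\{0\}$ and $g(x)=\pm4\eps x/R$. Let the primal stochastic gradient take values in $\{-M,M\}$. The initial gap is $2\eps$. We have $\dist(x,X^*)/R\le\min\{1,(P(x)-P^*)/\eps\}$, which implies the error bound. Exact updates carry no information, and an $\eps$-optimal point determines the sign of $g$. The algorithm must therefore distinguish coins with parameters $\frac12\pm2/\sqrt{T_x}$, whose Kullback--Leibler divergence is at most $67/T_x$. Pinsker's inequality gives $\sqrt{67T/(2T_x)}\ge1/3$, so $T\ge T_x/400$.
\end{proof}

\subsection{A Matching Algorithm below the Threshold}\label{sec:below}
Both upper bounds use Algorithm~\ref{alg}. It needs an estimator $\G(u)$ that satisfies, conditionally on the past,
\begin{equation}\label{eq:estimator}
\E\,\G(u)=P'(u),\qquad\E\|\G(u)\|^2\le V.
\end{equation}
Each stage is divided into blocks. The parameter $h$ controls how far the query points of a block move from its first query point.

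\begin{algorithm}[t]
\caption{Restarted sliding with an unbiased estimator $\G$}\label{alg}
\begin{algorithmic}[1]
\STATE Input: $x^{(0)}=x_0$, a bound $V$, and positive integers $Q,h_1,\dots,h_S$.
\FOR{$s=1,\dots,S$}
\STATE $\Delta=\eps_0/2^{s-1}$, \ $\rho=c\Delta^\theta$, \ $h=h_s$, \ $\eta=\Delta/(QV)$, \ $\tau=\lceil Q\rho^2V/(h\Delta^2)\rceil$
\STATE $\bar x_0=z_{1,0}=x^{(s-1)}$
\FOR{$k=1,\dots,Qh$}
\FOR{$t=0,\dots,\tau-1$}
\STATE $u_{k,t}=(1-1/h)\,\bar x_{k-1}+z_{k,t}/h$
\STATE $z_{k,t+1}=\Pi_X\big[\big(\tau(z_{k,t}-\eta\,\G(u_{k,t}))+z_{k,0}\big)/(\tau+1)\big]$
\ENDFOR
\STATE $\bar x_k=\sum_{t<\tau}\gamma_tu_{k,t}\big/\sum_{t<\tau}\gamma_t$ with $\gamma_t=(1+1/\tau)^t$, \ and $z_{k+1,0}=z_{k,\tau}$
\ENDFOR
\STATE $x^{(s)}=\frac1{Qh}\sum_{k=1}^{Qh}\bar x_k$
\ENDFOR
\STATE Return $x^{(S)}$.
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:stage}
Consider stage $s$. Suppose that \eqref{eq:estimator} holds, $\E P(x^{(s-1)})-P^*\le\Delta$, $\E\dist(x^{(s-1)},X^*)^2\le\rho^2$, $Q\ge24$ and $h\le Q\rho^2V/\Delta^2$. Then the stage has at most $2Q^2\rho^2V/\Delta^2$ steps, and
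\[
\E P(x^{(s)})-P^*\le\frac{3\Delta}{Q},\qquad\frac1{Qh\tau}\sum_{k=1}^{Qh}\sum_{t=0}^{\tau-1}\E\|u_{k,t}-u_{k,0}\|^2\le\frac{\rho^2}{h^3}.
\]
\end{lem}

The proof is in Appendix~\ref{app:stage}. We take $Q=60S$. Call a stage \emph{good} if it starts with gap at most its $\Delta$. Conditionally on a good start, the error bound lets us apply Lemma~\ref{lem:stage}. By Markov's inequality, the stage ends with gap above $\Delta/2$ with probability at most $1/(10S)$. So with probability at least $9/10$ all stages are good and the output is $\eps$-optimal. It then suffices to bound the expected number of calls of each kind made in good stages. We stop the algorithm if it is about to exceed ten times either bound. The total failure probability is at most $3/10$.

Both estimators are built from the following \emph{correction}. Let $b\ge1$ be an integer, and let a subroutine produce a possibly random pair $y,y'\in Y$. With probability $1-1/b$, set $\Corr_b(u;y,y')=0$ and do not run the subroutine. Otherwise run it once and set
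\[
\Corr_b(u;y,y')=\sum_{j=1}^b\big(\nabla_xf(u,y;\xi_j)-\nabla_xf(u,y';\xi_j')\big)
\]
with fresh samples. Apart from the subroutine, this costs two stochastic calls in expectation. Each of the $2b$ samples has variance at most $M^2$, so
\begin{equation}\label{eq:corr}
\E\Corr_b=\E\,J(u)^\top(y-y'),\qquad\E\|\Corr_b\|^2\le2M^2+b\,\E\|J(u)^\top(y-y')\|^2 .
\end{equation}

\begin{thm}\label{thm:below}
If $K+1\le T_x$, then $\T(\eps,K)=\widetilde O\big(T_x+(K+1)^{1-1/v}\,T_y^{1/v}\big)$.
\end{thm}

\noindent{\bf Remark.} Since $K_*\le T_x$, Theorems~\ref{thm:lower} and~\ref{thm:below} give the first line of \eqref{eq:summary}.

\begin{proof}
We need an estimate for dual ascent at a fixed primal point, proved in Appendix~\ref{app:dual}.

\begin{lem}\label{lem:dual}
Fix $u\in X$ and $y_1\in Y$, and let $y_{t+1}=\Pi_Y[y_t+LB^{v-1}t^{-(1+v)/2}\nabla_yf(u,y_t;\xi_t)]$. Then $\E\|y_t-\A(u)\|^2\le3L^2B^{2v}t^{-v}$ for all $t\ge1$.
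\end{lem}

Put $\sigma=LGB^v$ and $Z=480SQ^2T_y/(K+1)$. Let $I\ge0$ be the least integer with $2^{Iv}\ge Z$, and set
\[
U=M^2+\sigma^22^{I(1-v)},\qquad b=\big\lceil(I+1)U2^{Iv}/\sigma^2\big\rceil\ge2^I .
\]
With independent terms, each correction using its own run of dual ascent, define
\[
\G(u)=\nabla_xf(u,y_1;\xi)+\sum_{i=1}^I\Corr_{2^i}\big(u;y_{2^i},y_{2^{i-1}}\big)+\Corr_b\big(u;\A(u),y_{2^I}\big).
\]
By \eqref{eq:corr} the means telescope to $P'(u)$. By Lemma~\ref{lem:dual}, the $i$-th correction has second moment at most $2M^2+18\sigma^22^{i(1-v)}\le18U$. The last one has second moment at most $2M^2+3b\sigma^22^{-Iv}\le2M^2+6(I+1)U$. Adding the variances and $\|P'(u)\|^2\le M^2$ gives \eqref{eq:estimator} with $V=24(I+1)U$. One evaluation of $\G$ uses, in expectation, at most $4(I+1)$ stochastic calls and $1/b$ exact updates.

Run Algorithm~\ref{alg} with every $h_s=1$, which is admissible because $T_x(\Delta)\ge1$. Every stage has $\Delta\ge\eps$, and hence $\rho/\Delta\le R/\eps$. So there are at most $2SQ^2VR^2/\eps^2$ steps in all. The expected number of exact updates is at most
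\[
48SQ^2T_y2^{-Iv}\le(K+1)/10 .
\]
Thus a $(K+1)$-st update is requested with probability at most $1/10$, and in that event we stop without making it. The expected number of stochastic calls is at most
\[
192SQ^2(I+1)^2\big(T_x+T_y2^{I(1-v)}\big).
\]
If $I=0$, then $T_y\le K+1\le T_x$. Otherwise $2^I\le2Z^{1/v}$, and
\[
T_y2^{I(1-v)}\le2(480SQ^2)^{1/v-1}(K+1)^{1-1/v}\,T_y^{1/v}.
\]
In both cases we obtain the stated bound.
\end{proof}

\subsection{The Drop in Complexity at the Threshold}
Let $\overline K=\max\{K_*(\Delta):\eps\le\Delta\le\eps_0\}$. Note that $\kappa(\Delta)$ is proportional to $\Delta^{\theta(1+v)-1}$. If $\theta\le1/(1+v)$, then $\overline K=K_*$. If $\theta\ge1/(1+v)$, then $\overline K\le\kappa(\eps_0)^{2/(1+3v)}$, which does not depend on $\eps$.

\begin{thm}\label{thm:above}
There is an absolute constant $C_0$ such that $\T(\eps,K)\le C_0S^3T_x$ whenever $K\ge C_0S^3\lceil\overline K\rceil$.
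\end{thm}

\noindent{\bf Remark.} With Theorem~\ref{thm:lower}(b), this gives the second line of \eqref{eq:summary}. The method never uses the dual stochastic gradient.

\begin{proof}
At the start of block $k$ compute $\hat y=\A(u_{k,0})$. At a query point $u$ of this block, put $\delta=LG^{1+v}\|u-u_{k,0}\|^v$ and
\[
\G(u)=\nabla_xf(u,\hat y;\xi)+\Corr_b\big(u;\A(u),\hat y\big),\qquad b=\lceil M^2/\delta^2\rceil .
\]
The correction is omitted if $\delta=0$. The mean of $\G(u)$ is $P'(u)$. By \eqref{eq:holder} and Assumption~\ref{ass}(5), $\|J(u)^\top(\A(u)-\hat y)\|\le\min\{\delta,2M\}$. By \eqref{eq:corr}, the correction therefore has second moment at most $7M^2$, and \eqref{eq:estimator} holds with $V=9M^2$. One evaluation uses at most three stochastic calls in expectation. It makes an exact update with probability at most $\min\{1,\delta^2/M^2\}$.

In the stage with parameter $\Delta$ take $h=\lceil K_*(\Delta)\rceil$. Then $h\le2T_x(\Delta)$, so Lemma~\ref{lem:stage} applies to a good stage, which has at most $18Q^2T_x(\Delta)$ steps. By the second estimate of that lemma and Jensen's inequality, the average of $\E\delta^2$ over the steps is at most $L^2G^{2+2v}\rho^{2v}h^{-3v}$. The expected number of exact updates in a good stage is therefore at most
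\[
Qh+18Q^2\min\big\{T_x(\Delta),\ \kappa(\Delta)^2h^{-3v}\big\}\le19Q^2h .
\]
The last inequality holds because $h\ge T_x(\Delta)$ or $h^{1+3v}\ge\kappa(\Delta)^2$. Summing over the stages gives at most $19SQ^2\lceil\overline K\rceil$ exact updates and $54SQ^2T_x$ stochastic calls in expectation. The stopping rule of Section~\ref{sec:below} completes the proof.
\end{proof}

\section{Applications}
We now compare these bounds with the guarantees known under the sign condition.

\paragraph{The exponent of $1/\eps$.} The three theorems determine the exponent for every polynomial budget of exact updates.

\begin{cor}\label{cor}
Fix the constants of Assumption~\ref{ass}, with $\theta<1$. Let $\alpha\ge0$, $K=\lceil\eps^{-\alpha}\log^4(1/\eps)\rceil$ and $\alpha_*=2(1-\theta(1+v))/(1+3v)$. Then
\[
\lim_{\eps\to0}\frac{\log\T(\eps,K)}{\log(1/\eps)}=
\begin{cases}
\big(2(1-\theta)-(1-v)\alpha\big)/v&\text{if }\alpha<\alpha_*,\\
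2(1-\theta)&\text{if }\alpha\ge\alpha_*.
\end{cases}
\]
\end{cor}

\begin{proof}
Both $T_x$ and $T_y$ are of order $\eps^{-2(1-\theta)}$. Since $\alpha_*<2(1-\theta)$, the threshold $K_*$ is of order $\eps^{-\alpha_*}$. For $\alpha<\alpha_*$ apply Theorems~\ref{thm:lower}(a) and~\ref{thm:below}. For $\alpha\ge\alpha_*$ apply Theorems~\ref{thm:lower}(b) and~\ref{thm:above}.
\end{proof}

Take $\alpha=0$ and observe that
\[
\frac{2(1-\theta)}{v}-2(1-v\theta)=\frac{2(1-v)\big(1-\theta(1+v)\big)}{v}.
\]
So with polylogarithmically many exact updates, the exponent $2(1-v\theta)$ of \citet[Theorem~3]{yan19} can be attained without the sign condition if and only if $v=1$ or $\theta\ge1/(1+v)$. If $\theta+v<1$, even the rate $O(1/\sqrt T)$ is unattainable.

\paragraph{Strongly convex problems.} Let $v=1$ and let $P$ be $\mu$-strongly convex, so that $\theta=1/2$, $R^2=2\eps/\mu$ and $\kappa=2LG^2/\mu$. Under the sign condition, \citet[Theorem~2]{yan19} use
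\[
O\Big(\frac{M^2}{\mu\eps}+\frac{L^2G^2B^2}{\mu\eps}\Big)
\]
stochastic calls. If $g$ is also $\mu$-strongly convex, then \citet[Theorem~1]{yan20}, applied after rescaling $y$ to equalize the two moduli, replace the second term by $LB^2/\eps$ up to logarithms. This saves a factor of order $\kappa$.

In the instances of Theorem~\ref{thm:lower}(a), both $g$ and $P$ are $\mu$-strongly convex. For small $\eps$ they require $\Omega(L^2G^2B^2/(\mu\eps))$ calls whenever $K+1\le c_0\sqrt\kappa$. The saving of a factor $\kappa$ thus depends on the sign condition, and without it the original term is optimal up to logarithms. By Theorem~\ref{thm:above}, $\widetilde O(1+\sqrt\kappa)$ exact updates remove this term altogether.

\paragraph{Variants of the lower bound.} The construction gives three further statements.

\emph{One negative multiplier is enough.} Let $\gamma=9a/G$. Append the convex loss $\mathbf 1^\top\ell/\sqrt n$, and replace each $y\in Y$ by $(y+\gamma\mathbf 1,-\gamma\sqrt n)$, keeping the value of $\phi^*$. This leaves $f$ unchanged, and only the last multiplier is negative. The oracle appends $\mathbf 1^\top\widehat\ell/\sqrt n$, which depends on the same share. The constants $G$ and $B$ grow by at most a factor $\sqrt2$, so Theorem~\ref{thm:lower}(a) holds for such problems with a smaller $c_0$.

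\emph{Exact Jacobians do not help when $K=0$.} In this case $H=1$ and $\ell^3$ is constant, so $\widehat J=J(x)$. The bound $(c_0T_y)^{1/v}$ then holds for compositional optimization with a known outer function, exact Jacobians, and bounded unbiased samples of $\ell(x)$. For $K>0$ our proof does use the fact that only the products $\widehat J^\top y$, $y\in Y$, have to be bounded.

\emph{There is no dimension-free rate for $v=0$.} In this endpoint case, condition (3) is replaced by $\mathrm{diam}(Y)\le L$, and $\A(x)$ is a maximizer selected as a function of $\ell(x)$. Suppose that $GR\le B$ and $K+1\le c_0\min\{L^2G^2,M^2\}R^2/\eps^2$. Then $32a/G\le L$ and $8a\le M$. The construction works with $\omega=0$ and any $0<w\le\beta/(3H)$. As $w\to0$ we have $m\to\infty$, so no finite number of stochastic calls suffices in all dimensions.

\section{Conclusion}
We have determined, up to logarithmic factors, how far the guarantees of \citet{yan19} extend when only the primal objective is convex. Below an explicit threshold, $K$ exact dual updates reduce the dual part of the complexity by the factor $(K+1)^{1/v-1}$ and no more. Above the threshold that part disappears. Our bounds locate the threshold within a factor $O(\log^3(\eps_0/\eps))$. They do not describe the complexity inside this window, which for $\theta>1/(1+v)$ consists of the budgets $K=O(\log^3(\eps_0/\eps))$. The trade-off in a fixed small dimension, and the trade-off for $K>0$ when bounded samples of the whole Jacobian are available, are also not settled here.

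\appendix

\section{Proof of Lemma~\ref{lem:valid}}\label{app:valid}

\paragraph{Convexity, growth and the initial gap.} The function $g$ is $(2\eps/R^2)$-strongly convex. By Lemma~\ref{lem:decode}, so is $P=\Psi+g$. Let $\omega_0$ be the common value of $\omega$ at the points $y_{k,q}$.

By \eqref{eq:params}, $r_H(x^*)\ge4w-2\beta$, while $r_k(x^*)\le w-2\beta$ for $k<H$. Lemma~\ref{lem:decode} therefore gives $\Psi(x^*)=ar_H(x^*)-\omega_0$. For any $x\in X$, the choice $\pi=e_H$ gives $\Psi(x)\ge ar_H(x)-\omega_0$. Hence
\begin{equation}\label{eq:Psilower}
\Psi(x)-\Psi(x^*)\ge a(\beta-t_H).
\end{equation}
The first term of $g$ vanishes at $x^*$ and is at least $a(t_H-\beta)+(2\eps/R)\|x-x^*\|$ at $x$. The second term is $(\eps/R)$-Lipschitz on $X$. Adding these estimates to \eqref{eq:Psilower} yields
\[
P(x)-P(x^*)\ge\frac\eps R\|x-x^*\|.
\]
So $X^*=\{x^*\}$, and
\[
\frac{\|x-x^*\|}{R}\le\min\Big\{1,\frac{P(x)-P^*}{\eps}\Big\}\le\Big(\frac{P(x)-P^*}{\eps}\Big)^\theta .
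\]
Since $R=c\eps^\theta$, this is condition (2).

At $x_0=0$ only level $1$ is open, so $\Psi(0)=aw-\omega_0$. Also $g(0)=0\le g(x^*)$. Thus $P(0)-P^*\le a(\beta+3wH)\le2a\beta=6\eps\le\eps_0$, which completes condition (1).

If $t_H<w$, then \eqref{eq:Psilower}, $g(x)\ge0$ and $g(x^*)\le\eps/4$ give $P(x)-P^*\ge a(\beta-w)-\eps/4\ge7\eps/4$.

\paragraph{Uniform convexity.} For $p\ge2$, the function $\psi=\|\cdot\|^p$ satisfies
\[
\psi(y')\ge\psi(y)+\nabla\psi(y)^\top(y'-y)+2^{2-p}\|y'-y\|^p
\]
\citep[Lemma~4]{nesterov08}. This gives condition (3) for $s=\nabla\omega(y)$. Any other subgradient of $\phi^*$ adds a normal vector of $Y$, which cannot increase $s^\top(y'-y)$.

\paragraph{The Lipschitz constant and the chain rule.} Each component of $\ell$ depends on at most one coordinate, so different columns of $J(x)$ have disjoint supports. The right derivatives of $\ell^1$, $\ell^2$ and $\ell^3$ in any one coordinate have norms at most $1$, $1$ and $8$. Since $1+1+64\le81$, we have $\|J(x)\|\le G$, and $\ell$ is $G$-Lipschitz.

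The vector $J(x)^\top y_{k,q}$ is $a$ times the vector of right partial derivatives of \eqref{eq:score}. If level $k$ is open, the right derivative of $\nu_k$ is zero. Moreover, $\min\{t_k,w\}+(t_k-w)_+=t_k$. So $J(x)^\top y_{k,q_k}=a\nabla r_k$ for open $k$. By Lemma~\ref{lem:decode}, $J(x)^\top\A(x)=a\sum_k\pi_k\nabla r_k$ for a maximizer $\pi$ in \eqref{eq:Psi}. This is the gradient of an affine minorant of $\Psi$ that is exact at $x$, so it is a subgradient of $\Psi$. Condition (4) follows.

\paragraph{The oracle.} Both $\ell(x)$ and $J(x)$ are affine in $C(q_k)$. By \eqref{eq:share}, the answers have the required means.

By \eqref{eq:distance} and \eqref{eq:share}, the blocks $\ell^1$, $\ell^2$ and $\ell^3$ contribute vectors of norms at most $a$, $a$ and $4a$ to $\widehat J^\top y_{k,q}$. Hence $\|\widehat J^\top y\|\le6a$ for all $y\in Y$. Also $\|g'(x)\|\le a+3\eps/R\le2a$. The primal answer therefore has norm at most $8a\le M$.

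For the dual answer, $w\le R/(12H^{3/2})$ gives
\[
\|\ell(0)\|\le\frac G9\big(3wH^{3/2}+4\sqrt2\,w\big)\le\frac{GR}{12},\qquad\text{so}\qquad\|\ell(x)\|\le\frac{7GR}{12}\quad(x\in X).
\]
By \eqref{eq:omega}, $\|\nabla\omega(y)\|\le GR/12$. The coefficient of $C(q_k)$ in $\ell^3_k$ is $4\nu_k\le4w$, and only one block is perturbed. By \eqref{eq:share} and $Gw\sqrt m\le B/2$,
\[
\|\widehat\ell-\ell(x)\|\le\frac{4Gw\sqrt{2m}}{9}\le\frac B3 .
\]
The dual answer thus has norm at most $2GR/3+B/3\le B$. This proves condition (5). \qed

\section{Proof of Lemma~\ref{lem:stage}}\label{app:stage}
The hypothesis on $h$ gives $\tau\le2Q\rho^2V/(h\Delta^2)$. This bounds the number $Qh\tau$ of steps, and shows that
\begin{equation}\label{eq:etatau}
\frac{\rho^2}{h\Delta}\le\eta\tau\le\frac{2\rho^2}{h\Delta}.
\end{equation}
Let $x^*$ be the projection of $x^{(s-1)}$ onto $X^*$. Fix a block $k$, omit its index from $z$ and $u$, and write $\G_t=\G(u_t)$. The point $z_{t+1}$ minimizes over $X$ the $(1+1/\tau)$-strongly convex function
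\[
z\mapsto\eta\G_t^\top z+\frac12\|z-z_t\|^2+\frac1{2\tau}\|z-z_0\|^2 .
\]
Compare its values at $z_{t+1}$ and $x^*$, and use $\eta\G_t^\top(z_t-z_{t+1})\le\frac{\eta^2}2\|\G_t\|^2+\frac12\|z_t-z_{t+1}\|^2$. This gives
\begin{align*}
\eta\G_t^\top(z_t-x^*)+\frac{\|z_{t+1}-z_0\|^2}{2\tau}
\le{}&\frac{\|x^*-z_t\|^2}{2}-\Big(1+\frac1\tau\Big)\frac{\|x^*-z_{t+1}\|^2}{2}\\
&+\frac{\|x^*-z_0\|^2}{2\tau}+\frac{\eta^2\|\G_t\|^2}{2}.
\end{align*}
Let $\Gamma=\sum_{t<\tau}\gamma_t=\tau(\gamma_\tau-1)$. Since $2\le\gamma_\tau\le3$, we have $\Gamma\le2\tau$ and $\gamma_\tau/\Gamma\le2/\tau$. Multiply the last inequality by $\gamma_t$ and sum over $t<\tau$. The three distance terms on the right add up to $\frac{\gamma_\tau}2(\|x^*-z_0\|^2-\|x^*-z_\tau\|^2)$.

Next, $(z_t-x^*)/h=u_t-\big((1-1/h)\bar x_{k-1}+x^*/h\big)$. Convexity of $P$ therefore gives
\[
P'(u_t)^\top(z_t-x^*)\ge h\big(P(u_t)-P^*\big)-(h-1)\big(P(\bar x_{k-1})-P^*\big).
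\]
Put $D_k=\E P(\bar x_k)-P^*\ge0$. Take expectations in the weighted sum and divide by $\eta\Gamma$. Using \eqref{eq:estimator}, Jensen's inequality and $\gamma_t\ge1$, we obtain
\begin{align*}
hD_k-(h-1)D_{k-1}&+\frac1{4\eta\tau^2}\sum_{t<\tau}\E\|z_{k,t}-z_{k,0}\|^2\\
&\le\frac{\gamma_\tau}{2\eta\Gamma}\big(\E\|x^*-z_{k,0}\|^2-\E\|x^*-z_{k+1,0}\|^2\big)+\frac{\eta V}2 .
\end{align*}
Average over $k=1,\dots,Qh$, and note that $\sum_k(hD_k-(h-1)D_{k-1})\ge\sum_kD_k-hD_0$. By \eqref{eq:etatau},
\[
\frac1{Qh}\sum_kD_k+\frac1{4\eta\tau}\cdot\frac1{Qh\tau}\sum_{k,t}\E\|z_{k,t}-z_{k,0}\|^2\le\frac\Delta Q+\frac{\rho^2}{\eta\tau Qh}+\frac{\eta V}2\le\frac{3\Delta}Q .
\]
Both terms on the left are nonnegative. The first claim follows from convexity of $P$. Since $u_{k,t}-u_{k,0}=(z_{k,t}-z_{k,0})/h$, the average in the second claim is at most
\[
\frac{4\eta\tau}{h^2}\cdot\frac{3\Delta}{Q}\le\frac{24\rho^2}{Qh^3}\le\frac{\rho^2}{h^3}.
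\]
This proves the lemma. \qed

\section{Proof of Lemma~\ref{lem:dual}}\label{app:dual}
Let $y^*=\A(u)$ and $D=LB^v$, so that $\lambda D^{p-1}=B$. For $y\in Y$, the mean of $\nabla_yf(u,y;\xi)$ is $\ell(u)-s$ for some $s\in\partial\phi^*(y)$. Since $\ell(u)\in\partial\phi^*(y^*)$, applying condition (3) at $y$ and at $y^*$ gives
\[
(\ell(u)-s)^\top(y^*-y)\ge\lambda\|y-y^*\|^p .
\]
As $\|\ell(u)-s\|\le B$, every $y\in Y$ satisfies $\|y-y^*\|\le D$. Put $e_t=\E\|y_t-y^*\|^2/D^2\le1$. Projection is nonexpansive and $p\ge2$, so Jensen's inequality gives
\[
e_{t+1}\le e_t-2t^{-(1+v)/2}e_t^{p/2}+t^{-1-v}.
\]
For $e\ge0$ and $\delta>0$ we have $e^{p/2}\ge\delta^{p/2-1}(e-\delta)$. Take $\delta=t^{-v}$, for which $\delta^{p/2-1}=t^{-(1-v)/2}$. Then
\[
e_{t+1}\le(1-2/t)\,e_t+3t^{-1-v}.
\]
The bound $e_t\le3t^{-v}$ holds for $t=1,2$ because $e_t\le1$. If it holds for some $t\ge2$, then $e_{t+1}\le3t^{-v}(1-1/t)\le3(t+1)^{-v}$. \qed

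\end{document}
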